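\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbf R}
\newcommand{\rr}{\mathbf r}
\newcommand{\zz}{\mathbf z}
\newcommand{\TT}{\boldsymbol\theta}
\newcommand{\MP}{\mathbb P}
\newcommand{\GG}{\mathcal G}

\title{A Short Proof of Clustering Consistency\\ in Large-Scale Latent Class Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent class models sort the subjects of a test or survey into unobserved groups according to their responses. Zeng, Gu, and Xu proved that the joint maximum likelihood estimator (MLE) recovers these groups consistently when the numbers of subjects and binary items both diverge. Their proof approximates the profile log-likelihood uniformly over all assignments and then analyzes refinements of partitions. We give a one-page proof that needs neither part. The joint MLE takes values in a finite set, a member of this set with many misassigned subjects rarely has a likelihood as high as that of the truth, and a single union bound completes the argument. The proof yields the original theorem in full. It also removes the assumption that keeps the item parameters away from zero and one, and provides an explicit finite-sample bound with a faster rate.
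\end{abstract}

\section{Introduction}

Latent class models (LCMs) \citep{lazarsfeld1968,goodman1974} explain the association among categorical responses by dividing a population into a number of unobserved classes. In educational and psychological measurement, the class of each individual is often the quantity of interest. A direct way to estimate it is to maximize the likelihood over the memberships and the item parameters together, which gives the joint maximum likelihood estimator (joint MLE). Every subject then brings a new parameter, so consistency cannot be expected from a test of fixed length \citep{neyman1948}.

This paper concerns binary responses in the regime where the number of subjects $N$ and the number of items $J$ both grow, possibly along with the number of classes $L$. In their main theorem, \citet[Theorem 3]{zeng2023} bounded the fraction of subjects that the joint MLE misassigns in this regime. We ask how much machinery that theorem requires.

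The existing argument originates in network analysis. \citet{choi2012} proved consistency for stochastic blockmodels by showing that the profile log-likelihood is uniformly close to a population version, and then relating the population version to the number of errors through refined partitions. \citet{gu2023} adapted the uniform approximation to structured latent attribute models. \citet{zeng2023} carried out both parts for LCMs in an eight-step proof. More recently, \citet{cui2025} used uniform approximation to study a least squares criterion in cognitive diagnosis.

We instead compare each possible value of the estimator directly with the truth, using the classical Bhattacharyya bound for testing two distributions \citep[see][]{kailath1967}. Summing such bounds over a discrete model is a familiar idea in density estimation \citep{barron1991,li2000,kolaczyk2004}, and \citet{wong1995} treated continuous models by bracketing. \citet{zhang2016} combined similar likelihood comparisons with a union bound in community detection. Our contribution is to observe that this idea applies to the joint MLE with no discretization or truncation, because the estimated item parameters are sample proportions and already lie on a grid. The resulting proof is self-contained and uses only elementary inequalities.

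Section~\ref{sec-model} sets up the model and the estimator. Section~\ref{sec-main} states the theorem and compares it with earlier results, and Section~\ref{sec-disc} discusses its scope. The complete proof is in the Appendix.

\section{Latent Class Models with Fixed Effects}\label{sec-model}

Write $[L]=\{1,\dots,L\}$. We take $L\ge2$, since no subject can be misassigned when there is only one class. The parameters of a fixed-effect LCM are an assignment $\zz=(z_1,\dots,z_N)\in[L]^N$ and a matrix of item parameters $\TT=(\theta_{j,a})\in[0,1]^{J\times L}$, whose $a$-th column is denoted by $\TT_{\cdot,a}$. The response $R_{i,j}$ of subject $i$ to item $j$ is Bernoulli with mean $\theta_{j,z_i}$, and all responses are independent. The matrix $\RR=(R_{i,j})$ thus has probability mass function
\[
f_{\zz,\TT}(\rr)=\prod_{i=1}^N\prod_{j=1}^J\theta_{j,z_i}^{\,r_{i,j}}(1-\theta_{j,z_i})^{1-r_{i,j}},
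\qquad \rr\in\{0,1\}^{N\times J},
\]
where $0^0=1$. A joint MLE $(\widehat\zz,\widehat\TT)$ is any maximizer of $f_{\zz,\TT}(\RR)$ over $[L]^N\times[0,1]^{J\times L}$. Ties may be broken arbitrarily, and empty classes are allowed.

\section{Clustering Consistency of the Joint MLE}\label{sec-main}

Let the data be generated from $(\zz^0,\TT^0)$, and let
\[
M=\frac1{NJ}\sum_{i=1}^N\sum_{j=1}^J\theta^0_{j,z^0_i}
\]
be the expected proportion of positive responses. The true parameters and $L$ may vary with $N$ and $J$. We need one assumption on them, which is Assumption 2 of \citet{zeng2023}. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as-gap}
For some $\beta_J>0$, we have $\|\TT^0_{\cdot,a}-\TT^0_{\cdot,b}\|^2\ge J\beta_J$ for all distinct $a,b\in[L]$.
\end{assumption}

Thus $\beta_J$ bounds the average squared difference per item between two classes from below. It may tend to zero.

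Errors are counted as in \citet{choi2012} and \citet{zeng2023}. An assignment $\zz$ divides the subjects into clusters $\{i:z_i=a\}$. Each cluster is matched with a true class that is most frequent in it, and its other members count as errors. With $n_a=|\{i:z_i=a\}|$ and $n_{a,b}=|\{i:z_i=a,\ z^0_i=b\}|$, the number of errors is
\begin{equation}\label{eq-error}
N_e(\zz)=\sum_{a=1}^L\Big(n_a-\max_{b\in[L]}n_{a,b}\Big).
\end{equation}

\begin{theorem}\label{thm-main}
Suppose that Assumption~\ref{as-gap} holds, and let $(\widehat\zz,\widehat\TT)$ be a joint MLE.
\begin{enumerate}
\item[(a)] For all $N$ and $J$, with probability at least $1-L^{-N}$,
\begin{equation}\label{eq-finite}
\frac{N_e(\widehat\zz)}{N}\le\frac{8}{\beta_J}\left\{\frac{2\log L}{J}+\frac LN\log\Big(1+\frac NL\Big)\right\}.
\end{equation}
\item[(b)] If $N,J\to\infty$ in such a way that, for some fixed $\xi>0$,
\begin{equation}\label{eq-scaling}
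\frac{MJ}{\log L}\to\infty,\qquad \frac NL\to\infty,\qquad
\sqrt{\frac MJ}\Big(\frac NL\Big)^{1-\xi}\to\infty,
\end{equation}
then
\begin{equation}\label{eq-rate}
\frac{N_e(\widehat\zz)}{N}=o_P\left(\frac{\sqrt{M\log L}}{\sqrt J\,\beta_J}\right).
\end{equation}
\end{enumerate}
\end{theorem}

Theorem 3 of \citet{zeng2023} assumes Assumption~\ref{as-gap}, the scaling \eqref{eq-scaling}, and also that $J^{-\gamma}\le\theta^0_{j,a}\le1-J^{-\gamma}$ for all $j,a$ and some constant $\gamma>0$. It concludes that
\[
\frac{N_e(\widehat\zz)}{N}=o_P\left(\frac{(\log J)^{1+\eta}\sqrt{M\log L}}{\sqrt J\,\beta_J}\right)
\qquad\text{for every }\eta>0.
\]
This follows from \eqref{eq-rate}, because $(\log J)^{1+\eta}\ge1$ for $J\ge3$. For a bounded number of classes, part (a) immediately gives the following rate, with no condition linking $N$, $J$ and $M$.

\begin{corollary}
If Assumption~\ref{as-gap} holds, $L=O(1)$ and $N,J\to\infty$, then
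\[
\frac{N_e(\widehat\zz)}{N}=O_P\left(\frac1{\beta_J}\Big\{\frac1J+\frac{\log N}{N}\Big\}\right).
\]
\end{corollary}

It is useful to see which parts of the original proof have disappeared. \citet{zeng2023} split the difference between the sample and population profile log-likelihoods into a sum of Kullback--Leibler divergences and a linear term weighted by log-odds. They control the former by Chernoff bounds and counting, and the latter by Bernstein's inequality. Bounding the log-odds is what requires the condition involving $\gamma$ and produces the factor $\log J$. They then extend the population likelihood to arbitrary partitions, prove that it increases under refinement, construct a refinement by pairing subjects, and apply Pinsker's inequality. Of these ingredients we retain only the count of possible sample proportions, which goes back to \citet{choi2012}. The Bhattacharyya bound involves square roots of probabilities, so values near zero or one need no special treatment. It also leads straight to Euclidean distance, where errors can be counted by the triangle inequality, as is customary in the analysis of $k$-means in spectral clustering \citep[e.g.,][]{lei2015}.

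Fast rates are known for some related estimators. \citet{gaucher2019} bounded the Frobenius error of a blockmodel MLE whose parameters are constrained to a closed subinterval of $(0,1)$. For LCMs, \citet{lyu2025} obtained exponentially small clustering error by spectral clustering followed by a likelihood refinement. They assume item parameters bounded away from zero and one, a lower bound on class sizes, and a singular value condition. They also use the Bhattacharyya bound, for classifying one subject when $\TT^0$ is known. Theorem~\ref{thm-main} concerns the unconstrained joint MLE under separation alone, and we do not claim that its rate is optimal.

\section{Discussion}\label{sec-disc}

We have derived the clustering consistency of the joint MLE from a comparison of two quantities. The estimator has at most $L^N(1+N/L)^{JL}$ possible values, and the probability of any one of them is at most $\exp(-J\beta_J/8)$ raised to its number of errors. Like the original theorem, the result is about a global maximizer. It does not show that the tensor-EM algorithm of \citet{zeng2023} finds one.

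The proof also covers polytomous responses, which those authors left for future work. Suppose that each item has $C$ categories, so that each $\theta_{j,a}$ is a probability vector, and define the squared distance between two columns as the sum over items of squared total variation distances. In Step 1 of the Appendix, each $\widehat\theta_{j,a}$ then has at most $(n_a+1)^{C-1}$ values. Step 2 is unchanged, since this distance is a metric. In Step 3, for probability vectors $(p_c)$ and $(q_c)$ at total variation distance $v$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_c\sqrt{p_cq_c}\Big)^2\le\sum_c\min(p_c,q_c)\sum_c\max(p_c,q_c)=1-v^2 .
\]
Hence, under Assumption~\ref{as-gap} for this distance, \eqref{eq-finite} holds with the second term in braces multiplied by $C-1$.

\newpage
\section*{Appendix: Proof of Theorem~\ref{thm-main}}

\textbf{Outline.} Step 1 counts the possible values of the joint MLE. Steps 2 and 3 show that a fixed value with many errors rarely fits the data as well as the truth does. Step 4 takes a union bound.

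\medskip\noindent
\textbf{Step 1.} Given $\zz$, the entry $\theta_{j,a}$ enters the likelihood only through the factor $\theta_{j,a}^{\,s}(1-\theta_{j,a})^{n_a-s}$, where $s=\sum_{i:z_i=a}R_{i,j}$. If $n_a\ge1$, the unique maximizer is $s/n_a$. If $n_a=0$, the entry plays no role and we set it to zero. So $(\widehat\zz,\widehat\TT)$ belongs to the nonrandom set $\GG$ of pairs $(\zz,\TT)$ with $\theta_{j,a}\in\{0,1/n_a,\dots,1\}$ for all $j,a$, this grid being read as $\{0\}$ when $n_a=0$. Since $\sum_an_a=N$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq-count}
|\GG|=\sum_{\zz\in[L]^N}\prod_{a=1}^L(1+n_a)^J\le L^N(1+N/L)^{JL}.
\end{equation}

\medskip\noindent
\textbf{Step 2.} Fix any pair $(\zz,\TT)$. By Assumption~\ref{as-gap} and the triangle inequality, at most one column of $\TT^0$ lies at distance less than $\frac12\sqrt{J\beta_J}$ from $\TT_{\cdot,a}$. Hence at least $n_a-\max_bn_{a,b}$ subjects $i$ in cluster $a$ satisfy $\|\TT_{\cdot,a}-\TT^0_{\cdot,z^0_i}\|^2\ge J\beta_J/4$. Summing over the clusters and using \eqref{eq-error},
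\begin{equation}\label{eq-dist}
\sum_{i=1}^N\|\TT_{\cdot,z_i}-\TT^0_{\cdot,z^0_i}\|^2\ge\frac{J\beta_J}{4}\,N_e(\zz).
\end{equation}

\medskip\noindent
\textbf{Step 3.} For $p,q\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
\sqrt p\sqrt q+\sqrt{1-q}\sqrt{1-p}\le\sqrt{(p+1-q)(q+1-p)}=\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2}.
\]
Keep $(\zz,\TT)$ fixed, and write $f=f_{\zz,\TT}$, $f_0=f_{\zz^0,\TT^0}$, $q_{i,j}=\theta_{j,z_i}$ and $p_{i,j}=\theta^0_{j,z^0_i}$. Because $f_0\le\sqrt{f_0f}$ wherever $f\ge f_0$, and both mass functions are products,
\begin{align}
\MP\{f(\RR)\ge f_0(\RR)\}
&\le\sum_{\rr}\sqrt{f_0(\rr)f(\rr)}
=\prod_{i,j}\Big\{\sqrt{p_{i,j}q_{i,j}}+\sqrt{(1-p_{i,j})(1-q_{i,j})}\Big\}\notag\\
&\le\exp\Big\{-\frac12\sum_{i,j}(p_{i,j}-q_{i,j})^2\Big\}
\le e^{-J\beta_JN_e(\zz)/8},\label{eq-test}
\end{align}
where the last inequality is \eqref{eq-dist}.

\medskip\noindent
\textbf{Step 4.} The likelihood of the joint MLE is at least $f_0(\RR)$. So if $N_e(\widehat\zz)\ge m$, then some $(\zz,\TT)\in\GG$ with $N_e(\zz)\ge m$ satisfies $f_{\zz,\TT}(\RR)\ge f_0(\RR)$. By \eqref{eq-count}, \eqref{eq-test} and a union bound, for every $m>0$,
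\[
\MP\{N_e(\widehat\zz)\ge m\}\le L^N(1+N/L)^{JL}\,e^{-J\beta_Jm/8}.
\]
When $m/N$ is the right side of \eqref{eq-finite}, this bound equals $L^{-N}$. This proves (a).

For (b), divide the expression in braces in \eqref{eq-finite} by $\sqrt{M(\log L)/J}$. The quotient is
\[
2\sqrt{\frac{\log L}{MJ}}
+\frac1{\sqrt{\log L}}\cdot\frac{\log(1+N/L)}{(N/L)^{\xi}}\cdot
\left\{\sqrt{\frac MJ}\Big(\frac NL\Big)^{1-\xi}\right\}^{-1},
\]
which tends to zero by \eqref{eq-scaling} and $L\ge2$. Since also $L^{-N}\le2^{-N}\to0$, part (a) implies \eqref{eq-rate}. \qed

\end{document}
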